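# RLHF with Multiple Reference Models and Unknown Weights: Minimax Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

When a language model is aligned against $K$ reference models, the references act through one pooled reference. The pool is a weighted geometric mean under reverse KL regularization and a weighted arithmetic mean under forward KL regularization. Existing guarantees take the weights as given, although good weights depend on the unknown reward. We determine, up to logarithmic factors, how many preference comparisons are needed to compete with the best weights to accuracy $\varepsilon$. Let $\mathcal R$ be the reward class, $N$ the coverage of the target policy by the best pool, and $M$ its coverage by the uniform mixture. The minimax sample complexity is $\tilde\Theta\big((N\log|\mathcal R|+M\min\{K,\log|\mathcal R|\})/\varepsilon^2\big)$ for the reverse KL pool and $\tilde\Theta\big(N(\log|\mathcal R|+K)/\varepsilon^2\big)$ for the forward KL pool. Thus the weights can be learned at an additive cost that does not depend on the reward class. This requires both adaptivity and repeated comparisons on the same prompt. In the standard offline and online protocols, we prove that no method improves on the uniform mixture in the worst case by more than logarithmic factors.

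## 1 Introduction

Reinforcement learning from human feedback (RLHF) adapts a large language model to preferences expressed as pairwise comparisons. The process starts from a reference model. Its statistical cost is, roughly, the complexity of the reward class multiplied by a coverage coefficient, which measures how rarely the reference produces good responses.

Many pretrained models are now available, and a combination of them may cover good responses far better than any one does. Aminian et al. (2025) solved the RLHF objective with a weighted sum of KL penalties. They showed that it reduces to a problem with one pooled reference, and they bounded its sample complexity for fixed weights.

Whether multiple references help then depends on the weights, which are not known in advance. The selection rule suggested by Aminian et al. maximizes the regularized value. That value is convex in the weights, so a single reference always attains the maximum. In experiments, Wu and Echarghaoui (2025) found that single-reference training generally outperformed the weighting schemes they tested. The underlying difficulty is circular: good weights are needed to collect informative data, and data are needed to recognize good weights.

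We determine the cost of breaking this circle. Our contributions are the following.

- **Reverse KL.** Two rounds of feedback match the guarantee available when the best weights are known, at an additive cost of $\tilde O(KM/\varepsilon^2)$ comparisons. The bound is independent of the response length and of the size of the log-probabilities.
- **Forward KL.** A polynomial-time procedure that only samples from the references selects the weights with $\tilde O(KN/\varepsilon^2)$ comparisons. It replaces the factor $K\log|\mathcal R|$ paid by uniform weights with $K+\log|\mathcal R|$.
- **Lower bounds.** Both rates are minimax optimal up to logarithms. Neither improvement is possible for a learner that is non-adaptive, or that makes one comparison per prompt.

## 2 Related Works

**Multiple References:** Le et al. (2025) introduced multi-reference preference optimization through a harmonic-mean surrogate, and Aminian et al. (2025) gave the exact solutions. The same pools arise in ensembling (Chan et al., 2026) and multi-teacher distillation (Di et al., 2026). Neyman and Roughgarden (2023) learn geometric pooling weights for calibrated forecasters under log loss, where the correct outcome is observed. To our knowledge, no earlier work gives the minimax cost of learning the weights from preferences.

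**Theoretical Foundation of RLHF:** For a fixed reference, fast rates for the regularized objective are known under reverse KL (Zhao et al., 2024) and forward KL (Zhao et al., 2026). For the true reward, Huang et al. (2025a,b) use $\chi^2$ regularization to compete with every policy of average coverage $N$, at a cost of order $N\log|\mathcal R|/\varepsilon^2$. We adopt their benchmark and compete with all pools at once.

**Additive Bounds and Tools:** Additive dependence on the number of data sources is familiar from collaborative learning (Blum et al., 2017). Erez et al. (2024) learn an exploration distribution before fitting a bandit classifier, and Mhammedi et al. (2024) show the value of revisiting states in reinforcement learning. Our proofs borrow five tools:

- the Poisson functional representation (Li and El Gamal, 2018);
- compression for convex constraints (Calafiore and Campi, 2005; Daniely and Shalev-Shwartz, 2014);
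- multilevel Monte Carlo (Giles, 2008);
- greedy maximum coverage (Nemhauser et al., 1978);
- one-sided polynomial approximation under limited independence (Bazzi, 2009).

## 3 Preliminaries

**Notations:** The prompt space $\mathcal X$ and response space $\mathcal Y$ are finite, and their sizes appear in no bound. Prompts follow a distribution $\rho$. We write $\Delta_K$ for the probability simplex in $\mathbb R^K$ and $\sigma$ for the sigmoid. The letter $c$ denotes positive universal constants. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $K,N,M,\log|\mathcal R|,1/\varepsilon,1/\delta$.

**Definition 3.1 (Pools).** For references $\pi_1,\dots,\pi_K$ and $\alpha,\beta\in\Delta_K$, let
$$\pi^{\rm R}_\alpha(y|x)\propto\prod_i\pi_i(y|x)^{\alpha_i},\qquad \pi^{\rm F}_\beta=\sum_i\beta_i\pi_i,\qquad \bar\pi=\frac1K\sum_i\pi_i .$$
The first two are the effective references under reverse KL (RKL) and forward KL (FKL) regularization (Aminian et al., 2025).

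**Definition 3.2 (Coverage).** The coverage of a policy $\pi$ by $\mu$ is
$$C(\pi\|\mu)=\mathbb E_{x\sim\rho}\sum_y\frac{\pi(y|x)^2}{\mu(y|x)}.$$
It is at most the worst-case ratio $\max_{x,y}\pi(y|x)/\mu(y|x)$.

**Definition 3.3 (Slates).** Let $\nu(y|x)\ge0$ be a kernel, not necessarily normalized. A *$\nu$-slate* at $x$ is a Poisson process of points $(y,p)\in\mathcal Y\times(0,\infty)$ with intensity $\nu(y|x)\,dp$. We call $p$ the *price* of the point.

The union of an independent $\nu$-slate and $\nu'$-slate is a $(\nu+\nu')$-slate. Multiplying each price by $a(y)>0$ turns a $\nu$-slate into a $(\nu/a)$-slate.

## 4 Problem Formulation

A *comparison* of $y$ and $y'$ at $x$ returns $y\succ y'$ with probability $\sigma(r^\star(x,y)-r^\star(x,y'))$, independently of all other comparisons. The value of a policy is $J(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi}\,r^\star(x,y)$.

The learner knows the references. It may draw prompts and generate responses freely, and we count only comparisons. We distinguish three protocols.

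- An **offline** learner chooses all its comparisons before seeing any answer.
- An **online** learner receives a fresh prompt $x\sim\rho$ in each round and makes exactly one comparison on it, chosen adaptively.
- An **interactive** learner is adaptive and may make several comparisons on the same prompt.

### 4.1 Assumptions

**Assumption 4.1.** The reward $r^\star$ belongs to a known finite class $\mathcal R$ of functions with values in $[0,1]$.

**Assumption 4.2.** Every $\pi_i(y|x)$ is positive. No quantitative lower bound is assumed.

Both assumptions hold throughout. The comparator classes are
$$\Pi_{\rm R}=\Big\{\pi:\min_\alpha C(\pi\|\pi^{\rm R}_\alpha)\le N,\ \ C(\pi\|\bar\pi)\le M\Big\},\qquad \Pi_{\rm F}=\Big\{\pi:\min_\beta C(\pi\|\pi^{\rm F}_\beta)\le N\Big\}.$$
Since $\pi^{\rm F}_\beta\le K\bar\pi$, every $\pi\in\Pi_{\rm F}$ has $C(\pi\|\bar\pi)\le KN$.

A learner *succeeds* if, for each $r^\star\in\mathcal R$, its output satisfies $J(\hat\pi)\ge\sup_{\pi\in\Pi}J(\pi)-\varepsilon$ with probability at least $0.9$. The *minimax sample complexity* is the least budget of comparisons that permits success on every problem with $K$ references and $\log|\mathcal R|\le D$.

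### 4.2 RLHF from One Reference Model

Fix any response $y_0$ and put $u(x,y)=1+r^\star(x,y)-r^\star(x,y_0)\in[0,2]$. Then $U(\pi)=\mathbb E_{\rho,\pi}u$ differs from $J(\pi)$ by a constant. Define the value of a kernel by
$$V(\nu)=\mathbb E\max_{(y,p)}\big(u(x,y)-p\big)_+ ,$$
where $x\sim\rho$ and the maximum is over a $\nu$-slate at $x$. An empty maximum is $0$. The function $V$ is nondecreasing in $\nu$.

The next result is a form of the guarantee of Huang et al. (2025a,b), stated in terms of $V$.

**Proposition 4.3.** *Let $\mu$ be a positive policy and $W>0$. There is a learner, both offline and online, that uses $\lceil cW\log(|\mathcal R|/\delta)/\varepsilon\rceil$ comparisons and, with probability at least $1-\delta$, returns $\hat\pi$ with*
$$U(\hat\pi)\ \ge\ V(W\mu)-\varepsilon\ \ge\ \sup_\pi\big\{U(\pi)-C(\pi\|\mu)/W\big\}-\varepsilon .$$

With known weights, taking $W=N/\varepsilon$ costs $O(N\log(|\mathcal R|/\delta)/\varepsilon^2)$ comparisons. With unknown weights, it suffices to find a pool of large value $V$.

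## 5 Unknown Weights under Reverse KL Divergence

The algorithms are given in Appendix A. The proofs for this section are in Appendices C and E.

### 5.1 Selecting the Weights via RKL

One slate from the uniform mixture can simulate a slate from every pool. For a point $(y,p)$ of an $(M/\varepsilon)\bar\pi$-slate, let
$$q_\alpha(y,p)=p\,\frac{M\bar\pi(y|x)}{N\pi^{\rm R}_\alpha(y|x)}.$$
The points $(y,q_\alpha)$ form an $(N/\varepsilon)\pi^{\rm R}_\alpha$-slate. For $s\ge0$ define
$$g(\alpha,s)=\max_{(y,p)}\big(u(x,y)-q_\alpha(y,p)-sp\big)_+,\qquad G(\alpha,s)=\mathbb E\,g(\alpha,s).\tag{1}$$
Thus $G(\alpha,0)=V\big((N/\varepsilon)\pi^{\rm R}_\alpha\big)$. The term $sp$ charges for responses that are hard to find under the mixture.

The function $G$ need not be concave in $\alpha$, and it can be arbitrarily steep. However, the weights that make one given point cheap form a convex set. Algorithm 1 uses this to build a list of $\exp(\tilde O(K))$ candidate weights without any feedback. It then evaluates all candidates from one shared batch of comparisons.

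### 5.2 Main Results for RKL

**Theorem 5.1.** *Let $N,M\ge1$ and $\varepsilon,\delta\in(0,1/2)$. Algorithm 1 uses two rounds of feedback and, in expectation,*
$$O\!\left(\frac{N\log(|\mathcal R|/\delta)}{\varepsilon^2}\right)+\tilde O\!\left(\frac{KM}{\varepsilon^2}\right)$$
*comparisons. The second term does not depend on $\mathcal R$. With probability at least $1-4\delta$, for all policies $\pi$ and all $\alpha\in\Delta_K$,*
$$J(\pi)-J(\hat\pi)\le\varepsilon\left(7+\frac{C(\pi\|\pi^{\rm R}_\alpha)}{N}+\frac{2\,C(\pi\|\bar\pi)}{M}\right).$$

**Theorem 5.2.** *Let $K\ge4$, $4\le N\le M$, $D\ge2\log M$ and $\varepsilon\le1/40$. The minimax sample complexity for $\Pi_{\rm R}$ is*
$$\tilde\Theta\!\left(\frac{ND+M\min\{K,D\}}{\varepsilon^2}\right)$$
*for interactive learners. It is $\tilde\Theta(MD/\varepsilon^2)$ for offline learners and for online learners.*

**Remark 5.3 (Benefit of pooling).** Suppose the best single reference covers the target with coefficient $C_1$. The optimal single-reference rate is $C_1D/\varepsilon^2$. Theorem 5.1 applies with $M=KC_1$ and gives $\tilde O((ND+K^2C_1)/\varepsilon^2)$. For rich reward classes this saves a factor of order $C_1/N$, which can be arbitrarily large.

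## 6 Unknown Weights under Forward KL Divergence

The proofs for this section are in Appendices D and E.

### 6.1 Selecting the Weights via FKL

The method of Section 5 with $M=KN$ would spend $\tilde O(K^2N/\varepsilon^2)$ comparisons on the weights. Algorithm 2 removes a factor $K$ by treating weights of different sizes separately.

At most $S$ references have weight about $1/S$. Identifying them takes a number of prompts proportional to $S$, but only a $1/S$ share of responses from each reference on each prompt. These two factors cancel. The algorithm repeatedly adds, at every scale $S$, the references that most often beat the current pool.

### 6.2 Main Results for FKL

**Theorem 6.1.** *Let $N\ge1$ and $\varepsilon,\delta\in(0,1/2)$. Algorithm 2 uses $\tilde O\big(N(\log|\mathcal R|+K)/\varepsilon^2\big)$ comparisons in expectation. With probability at least $1-3\delta$, for all policies $\pi$ and all $\beta\in\Delta_K$,*
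$$J(\pi)-J(\hat\pi)\le\varepsilon\left(4+\frac{2\,C(\pi\|\pi^{\rm F}_\beta)}{N}\right).$$
*The selection of the weights does not use $\mathcal R$, needs only samples from the references, and takes expected time polynomial in $K,N,1/\varepsilon,\log(1/\delta)$.*

**Theorem 6.2.** *Let $K,N\ge4$, $D\ge2\log(KN)$ and $\varepsilon\le1/40$. The minimax sample complexity for $\Pi_{\rm F}$ is $\tilde\Theta\big(N(D+K)/\varepsilon^2\big)$ for interactive learners. It is $\tilde\Theta(NDK/\varepsilon^2)$ for offline learners and for online learners.*

## 7 Discussion

**Table 1.** Minimax number of comparisons, multiplied by $\varepsilon^2$, up to logarithmic factors. Here $D$ bounds $\log|\mathcal R|$.

| Setting | RKL pool | FKL pool |
|---|---|---|
| Best weights given (single-reference rate) | $ND$ | $ND$ |
| Unknown weights, offline | $MD$ | $NDK$ |
| Unknown weights, online | $MD$ | $NDK$ |
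| Unknown weights, interactive | $ND+M\min\{K,D\}$ | $N(D+K)$ |

**Why Prompts Must Be Reused:** To judge a pool, one only needs to know whether it offers better responses. Repeated comparisons on a sample of prompts reveal this without a reward model. With one comparison per prompt, the answers can look like fair coins until there are enough of them to learn the reward itself.

**Comparison of RKL with FKL:** An arithmetic pool improves on the coverage of the uniform mixture by at most a factor $K$. A geometric pool can improve on it by an unbounded factor. Theorem 5.2 shows that this gain must be paid for during selection, but need not be paid again for each bit of the reward class.

**Other Pools:** Theorem 5.1 uses only that $\alpha\mapsto\pi_\alpha(y|x)$ is positive and continuous with convex superlevel sets. It therefore holds for the token-by-token geometric mean, which is log-concave in $\alpha$. It also holds for the normalized harmonic pool of Le et al. (2025). Indeed, with $a_y=\sum_i\alpha_i/\pi_i(y|x)$, the superlevel set at $t$ is $\{t\,a_y\le(\sum_{y'}1/a_{y'})^{-1}\}$, and the right side is concave in $\alpha$.

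## 8 Conclusion and Future Works

We have characterized the sample complexity of multi-reference RLHF with unknown weights, for both pools and in three protocols.

The results have limits. They concern the true reward, and the output is not the KL-regularized Gibbs policy. We fix the reward range and treat repeated comparisons as independent. Algorithm 1 needs the normalized pool probabilities and takes time exponential in $K$. Natural next questions are whether its rate can be reached efficiently, and what rate is possible with a fixed number of comparisons per prompt.

## Appendix A. Algorithms

To *measure* a response $y$ at precision $w$ means to compute a number in $[u(x,y)-w,\ u(x,y)]$. If $w\ge2$, we return $0$ at no cost. Otherwise we use $\tilde O(1/w^2)$ comparisons with $y_0$, as explained in Appendix B.

**Algorithm 1 (RKL).** A *draw* is a fresh prompt with an $(M/\varepsilon)\bar\pi$-slate. Set
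$$B=\Big\lceil\log_2\frac3\varepsilon\Big\rceil,\qquad s_j=1+\frac jB\ \ (0\le j\le B),\qquad L=\Big\lceil\log_2\frac{48B}{\varepsilon^2}\Big\rceil,\qquad w_\ell(p)=2\sqrt{\frac{p+\varepsilon}{2^\ell\varepsilon}}.$$

1. Take $m$ draws, where $m\ge K$ is least with $(m+1)^Ke^{-\varepsilon(m-K)}\le\delta$. For each of their points with $p<2$ and each integer $1\le k\le\lceil2/\varepsilon\rceil$, form the set $\{\alpha\in\Delta_K:q_\alpha(y,p)\le k\varepsilon\}$. Let $\mathcal L$ consist of the minimum-norm points of $\Delta_K$ and of all nonempty intersections of at most $K$ such sets.
2. A *trial* is the following. For each $\ell=1,\dots,L$, take $L2^{L-\ell}$ draws. In each draw, measure every point with $p<2$ at precisions $w_\ell(p)$ and $w_{\ell-1}(p)$. Substitute these measurements for $u$ in (1), restricted to those points, to get $g_\ell$ and $g_{\ell-1}$. Average $g_\ell-g_{\ell-1}$ over the draws, and sum over $\ell$.
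3. Let $\hat G(\alpha,s_j)$ be the median of $\lceil c\log(|\mathcal L|(B+1)/\delta)\rceil$ independent trials. Choose $(\hat\alpha,\hat s)$ maximizing $\hat G$ over $\mathcal L\times\{s_0,\dots,s_B\}$.
4. Apply Proposition 4.3 with $\mu=\pi^{\rm R}_{\hat\alpha}$ and $W=N/\varepsilon$.

**Algorithm 2 (FKL).** Let $S$ range over $1,2,4,\dots,2^{\lceil\log_2K\rceil}$, and let $h$ range over the numbers $\varepsilon,2\varepsilon,4\varepsilon,\dots$ that are at most $2$. Let $B$ be the number of pairs $(S,h)$. Set
$$W=\frac N\varepsilon,\qquad T=\Big\lceil64B\log\frac2\varepsilon\Big\rceil,\qquad\kappa=\frac1{T+1},\qquad t_S=S\log(K+1)+\log\frac{2TB}\delta.$$
Start from $\nu=0$ and repeat steps 1 to 3 a total of $T$ times.

1. For each $(S,h)$, run the following test on $\lceil16Bht_S/\varepsilon\rceil$ fresh prompts.
   - Draw a $\nu$-slate. Measure each point with $p<2$ at precision $h/4+\kappa p$, and add the precision to obtain an upper estimate $\bar u$. Let $\bar v=\max(\bar u-p)_+$ over these points.
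   - For each $i$, draw an independent $(2W/S)\pi_i$-slate. Measure its points with $p\le2h$ at precision $h/4$. Say that $i$ *wins* if, for one of them, the measurement minus the price is at least $\bar v+h/2$.
2. For each $(S,h)$, greedily choose a set $\hat I_{S,h}$ of $\min\{S,K\}$ references to maximize the number of tests won by at least one member.
3. Update $\displaystyle \nu\leftarrow\frac{\nu}{1-\kappa}+\sum_{S,h}\frac{2W}S\sum_{i\in\hat I_{S,h}}\pi_i$.

Finally, write $\nu=W'\pi^{\rm F}_{\hat\beta}$ and apply Proposition 4.3 to $\pi^{\rm F}_{\hat\beta}$ and $W'$.

## Appendix B. Technical Tools

**Measurements.** Response $y$ beats $y_0$ with probability $\sigma(u-1)$, and $\sigma'\ge1/6$ on $[-1,1]$. By Hoeffding's inequality, for $w<2$, $O(\log(2/\zeta)/w^2)$ comparisons estimate $u$ within $w/2$ with probability $1-\zeta$. Subtracting $w/2$ gives a measurement.

We analyze the idealized algorithms in which every result is clipped into $[u-w,u]$. Their expected number of measurements has a polynomial bound that does not depend on $\zeta$. Taking $\zeta$ equal to $\delta$ divided by this bound, the real and idealized runs coincide with probability at least $1-\delta$. Our bounds on the number of comparisons hold whatever the answers are.

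**Lemma B.1.** *Let $\nu>0$ and let $\pi$ be a policy. A $\nu$-slate at $x$ contains a point $(Y,P)$ with $Y\sim\pi(\cdot|x)$ and $P=E\,\pi(Y|x)/\nu(Y|x)$, where $E$ is standard exponential and independent of $Y$.*

*Proof.* Keep the points with $\pi(y|x)>0$ and multiply their prices by $\nu(y|x)/\pi(y|x)$. The result is a $\pi$-slate. Its cheapest point has response $Y\sim\pi$ and an independent standard exponential price $E$. ∎

**Lemma B.2.** *Let $C_1,\dots,C_m\subseteq\Delta_K$ be i.i.d. closed convex sets that all contain a fixed point. Let $\tilde\alpha$ be the minimum-norm point of their intersection. Then $\tilde\alpha$ is the minimum-norm point of $\Delta_K\cap\bigcap_{j\in I}C_j$ for some $|I|\le K$. With probability at least $1-(m+1)^Ke^{-\varepsilon(m-K)}$, a fresh set $C$ misses $\tilde\alpha$ with probability at most $\varepsilon$.*

*Proof.* The convex set $O=\{\alpha\in\Delta_K:\|\alpha\|_2<\|\tilde\alpha\|_2\}$ is disjoint from $\bigcap_jC_j$. Helly's theorem says that a finite family of convex sets in $\mathbb R^K$ with empty intersection has a subfamily of at most $K+1$ sets with empty intersection. Here that subfamily must include $O$, which proves the first claim.

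For fixed $I$, the minimum-norm point is independent of the other sets. If it is missed with probability above $\varepsilon$, it lies in all of them with probability at most $e^{-\varepsilon(m-K)}$. A union bound over $I$ finishes the proof. ∎

**Proof of Proposition 4.3.** The second inequality follows from Lemma B.1, since $\mathbb EP=C(\pi\|\mu)/W$.

For the first, compare $y\sim\mu$ with $y_0$ on $n$ fresh prompts. Let $\hat r$ maximize the likelihood over $\mathcal R$. Define $u_r$ from $r$ as $u$ was defined from $r^\star$, and put $\hat u=u_{\hat r}$.

The Hellinger affinity of one observation under $r$ and $r^\star$ is at most $1-c\,\mathbb E_{\rho,\mu}(u_r-u)^2$. By Markov's inequality for the square root of the likelihood ratio, $r$ has likelihood at least that of $r^\star$ with probability at most $\exp(-cn\,\mathbb E(u_r-u)^2)$. A union bound gives $\mathbb E(\hat u-u)^2\le\varepsilon/(2W)$ with probability $1-\delta$ for the stated $n$.

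The policy $\hat\pi$ draws a $W\mu$-slate and outputs the response of the point $(\hat y,\hat p)$ that maximizes $\hat u-p/2$. Let $Z=\max(|\hat u-u|-p/2)_+$ over the slate. Bounding the maximum by a sum,
$$\mathbb EZ\le W\,\mathbb E_{\rho,\mu}\int_0^\infty\big(|\hat u-u|-p/2\big)_+dp=W\,\mathbb E(\hat u-u)^2\le\varepsilon/2 .$$
For every point $(y,p)$,
$$u(\hat y)\ge\hat u(\hat y)-\hat p/2-Z\ge\hat u(y)-p/2-Z\ge u(y)-p-2Z.$$
Also $u(\hat y)\ge0$. Maximize over points and take expectations. ∎

## Appendix C. Proof of Theorem 5.1

Let $p^\star$ be the price of a maximizing point in (1), with $p^\star=0$ if $g(\alpha,s)=0$. Let $\bar p(\alpha,s)=\mathbb Ep^\star$. Evaluating $g(\alpha,s')$ at the same point gives
$$G(\alpha,s')\ge G(\alpha,s)+(s-s')\,\bar p(\alpha,s)\qquad(0\le s'\le s).\tag{2}$$
Evaluating $g(\alpha,2)$ at the point of Lemma B.1 gives, for all $\pi$ and $\alpha$,
$$G(\alpha,2)\ge U(\pi)-\frac{\varepsilon\,C(\pi\|\pi^{\rm R}_\alpha)}N-\frac{2\varepsilon\,C(\pi\|\bar\pi)}M.\tag{3}$$
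For $s\ge1$, only the finitely many points with $p<2$ affect $g$. So $G(\cdot,2)$ is continuous by bounded convergence, and it has a maximizer $\alpha^\star$.

**Step 1: the list contains good weights.** The function $\log\pi^{\rm R}_\alpha(y|x)$ is affine in $\alpha$ minus a log-sum-exp, hence concave. The sets formed in step 1 of the algorithm are therefore closed and convex.

For a draw with $g(\alpha^\star,2)>0$ and maximizing point $(y,p)$, let
$$C=\big\{\alpha:\ q_\alpha(y,p)\le\varepsilon\lceil q_{\alpha^\star}(y,p)/\varepsilon\rceil\big\}.$$
Since $p<2$ and $q_{\alpha^\star}<2$, this is one of the algorithm's sets. For other draws let $C=\Delta_K$. In both cases $\alpha^\star\in C$, and $g(\alpha,2)\ge g(\alpha^\star,2)-\varepsilon$ for all $\alpha\in C$.

By Lemma B.2, with probability $1-\delta$ some $\tilde\alpha\in\mathcal L$ is missed by a fresh $C$ with probability at most $\varepsilon$. As $0\le g\le2$,
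$$G(\tilde\alpha,2)\ge G(\alpha^\star,2)-3\varepsilon.\tag{4}$$
The expected number of sets is at most $6mM/\varepsilon^2$, and $m=\tilde O(K/\varepsilon)$. Jensen's inequality gives $\mathbb E\log|\mathcal L|=\tilde O(K)$.

**Step 2: accuracy of the estimates.** Fix $(\alpha,s)$ with $s\ge1$. Measurements never exceed $u$, and the maximizing point loses at most its precision. Hence
$$g-w_\ell(p^\star)\le g_\ell\le g.$$
Also $g_0=0$, because $w_0\ge2$. A trial therefore has mean $\mathbb Eg_L$, and its squared bias is at most $4(\bar p+\varepsilon)/(2^L\varepsilon)$.

Both $g_\ell$ and $g_{\ell-1}$ lie in $[g-w_{\ell-1}(p^\star),g]$. So the variance of a trial is at most
$$\sum_{\ell=1}^L\frac1{L2^{L-\ell}}\cdot\frac{8(\bar p+\varepsilon)}{2^\ell\varepsilon}=\frac{8(\bar p+\varepsilon)}{2^L\varepsilon}.$$
By the choice of $L$, the mean squared error is at most $\varepsilon(\bar p+\varepsilon)/(4B)$. With probability at least $3/4$, the error of a trial is thus at most $\sqrt{\varepsilon(\bar p+\varepsilon)/B}\le\varepsilon+\bar p/B$. Hoeffding's inequality for the median and a union bound give, with probability $1-\delta$,
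$$|\hat G(\alpha,s_j)-G(\alpha,s_j)|\le\varepsilon+\bar p(\alpha,s_j)/B\qquad\text{for all }\alpha\in\mathcal L\text{ and all }j.\tag{5}$$

**Step 3: selection.** The error in (5) can be large when $\bar p$ is large. The grid of values $s_j$ compensates for this. First, (2) with $s'=0$ and $\hat s\ge1$, followed by (5), gives
$$G(\hat\alpha,0)\ge G(\hat\alpha,\hat s)+\bar p(\hat\alpha,\hat s)\ge\hat G(\hat\alpha,\hat s)-\varepsilon.$$

Next let $F_j=G(\tilde\alpha,s_j)-G(\tilde\alpha,2)+\varepsilon$. Then $F_B=\varepsilon$ and $F_0\le3\le2^B\varepsilon$, so some $j\ge1$ has $F_{j-1}\le2F_j$. For this $j$, (2) gives
$$\bar p(\tilde\alpha,s_j)/B\le F_{j-1}-F_j\le F_j.$$
By (5),
$$\hat G(\hat\alpha,\hat s)\ge\hat G(\tilde\alpha,s_j)\ge G(\tilde\alpha,s_j)-\varepsilon-F_j=G(\tilde\alpha,2)-2\varepsilon.$$
Together with (4), this yields
$$V\big((N/\varepsilon)\pi^{\rm R}_{\hat\alpha}\big)=G(\hat\alpha,0)\ge G(\alpha^\star,2)-6\varepsilon.$$
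Proposition 4.3 loses one more $\varepsilon$, and (3) gives the stated bound. The four failure events concern the measurements, (4), (5) and Proposition 4.3.

**Step 4: cost.** A draw at level $\ell$ uses, in expectation,
$$\tilde O\Big(\frac M\varepsilon\int_0^2\frac{2^\ell\varepsilon}{p+\varepsilon}\,dp\Big)=\tilde O(2^\ell M)$$
comparisons. A trial therefore uses $\tilde O(2^LM)=\tilde O(M/\varepsilon^2)$, and the expected number of trials is $\tilde O(K)$. None of these comparisons depends on an answer, so they form one round. Proposition 4.3 supplies the second round. ∎

## Appendix D. Proof of Theorem 6.1

Let $(\pi,\beta)$ attain
$$\mathrm{OPT}=\max_{\pi,\beta}\big\{U(\pi)-2C(\pi\|\pi^{\rm F}_\beta)/W\big\}.$$
Put $I_S=\{i:1/S\le\beta_i<2/S\}$, except that for the largest $S$ we drop the lower bound on $\beta_i$. These sets partition $[K]$, and $|I_S|\le S$. The kernel
$$\nu^\star=\sum_S\frac{2W}S\sum_{i\in I_S}\pi_i$$
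satisfies $\nu^\star\ge W\pi^{\rm F}_\beta$.

Fix an iteration. Write $\nu$ for the current kernel, $\nu'$ for the next one, and $\nu^+=\nu/(1-\kappa)$. Let $f_{S,h}(I)$ be the probability that some $i\in I$ wins an $(S,h)$ test. On the $\nu$-slate put
$$v=\max(u-p)_+,\qquad v^+=\max\big(u-(1-\kappa)p\big)_+ .$$
Then $\mathbb Ev=V(\nu)$, $\mathbb Ev^+=V(\nu^+)$ and $v\le\bar v\le v^++h/4$.

**Step 1: winners improve the value.** If $i$ wins, its slate has a point with $u-p\ge v+h/2$. Taking the union of the slates and using the monotonicity of $V$,
$$V(\nu')\ge V(\nu)+\frac h2f_{S,h}(\hat I_{S,h})\qquad\text{for every }(S,h).\tag{6}$$

**Step 2: some scale has frequent winners.** At the same prompt, draw an independent $\nu^\star$-slate as the union of its component slates. Let $(Y,P)$ be the point given by Lemma B.1, so that $\mathbb EP\le C(\pi\|\pi^{\rm F}_\beta)/W$. Put $\Gamma=u(x,Y)-P-v^+\le2$. Then
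$$\mathbb E\big[\Gamma\,\mathbf 1\{\Gamma\ge\max(P,\varepsilon)\}\big]\ge\mathbb E\Gamma-\mathbb EP-\varepsilon\ge\mathrm{OPT}-V(\nu^+)-\varepsilon.$$

Suppose that $h\le\Gamma<2h$, that $P\le\Gamma$, and that the point comes from a reference $i\in I_S$. Then $P\le2h$, and any measurement of the point at precision $h/4$, minus $P$, is at least $v^++3h/4\ge\bar v+h/2$. So $i$ wins an $(S,h)$ test run on these slates. Summing over $(S,h)$ and using $V(\nu^+)\le V(\nu')$,
$$\sum_{S,h}2h\,f_{S,h}(I_S)\ge\mathrm{OPT}-V(\nu')-\varepsilon.\tag{7}$$

**Step 3: the greedy choice finds them.** For $X\sim\mathrm{Bin}(m,f)$, Markov's inequality applied to $e^{\pm X}$ shows that each of the events $X\ge2mf+t$ and $X\le mf/2-t$ has probability at most $e^{-t}$. There are at most $(K+1)^S$ sets $I$ with $|I|\le S$. Hence, with probability $1-\delta$, in all iterations and for all $(S,h)$ and all such $I$, the empirical frequencies satisfy
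$$f(I)/2-\eta\le\hat f(I)\le2f(I)+\eta,\qquad\eta=\frac{\varepsilon}{16Bh}.$$

Greedy maximum coverage attains at least a fraction $1-1/e\ge1/2$ of the optimum (Nemhauser et al., 1978). So $\hat f(\hat I_{S,h})\ge\hat f(I_S)/2$, and therefore $f(\hat I_{S,h})\ge f(I_S)/8-\eta$. Apply (6) to the pair $(S,h)$ with the largest term in (7). This gives
$$V(\nu')-V(\nu)\ge\frac{\mathrm{OPT}-V(\nu')-2\varepsilon}{32B}.$$

Thus $a=\mathrm{OPT}-2\varepsilon-V(\nu)$ satisfies $a'\le a/(1+1/(32B))$ in each iteration. Initially $a\le2$, so $a\le\varepsilon$ after $T$ iterations. Proposition 4.3 then gives $U(\hat\pi)\ge\mathrm{OPT}-4\varepsilon$, which is the stated bound.

**Step 4: cost.** Each iteration adds mass at most $2WB$, and $(1-\kappa)^{-T}\le e$. The total mass of $\nu$ is therefore always at most $2eWBT=\tilde O(W)$. In expectation, one test uses
$$\tilde O\Big(W\int_0^\infty\frac{dp}{(h/4+\kappa p)^2}+K\cdot\frac{Wh}S\cdot\frac1{h^2}\Big)=\tilde O\Big(\frac{KW}{Sh}\Big)$$
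comparisons, because $S\le2K$ and $1/\kappa=\tilde O(1)$.

There are $\tilde O(Sh/\varepsilon)$ tests for each of $TB=\tilde O(1)$ combinations of iteration and scale. Selection therefore costs $\tilde O(KW/\varepsilon)=\tilde O(KN/\varepsilon^2)$, and each of its operations takes polynomial time. Since $W'=\tilde O(N/\varepsilon)$, the last step costs $\tilde O(N\log(|\mathcal R|/\delta)/\varepsilon^2)$. ∎

## Appendix E. Proofs of Theorems 5.2 and 6.2

For FKL, write $M=KN$ throughout.

**Upper bounds.** Proposition 4.3 with $\mu=\bar\pi$ and $W=M/\varepsilon$ gives $O(MD/\varepsilon^2)$ in all three protocols, after rescaling $\varepsilon$. The remaining upper bounds follow from Theorems 5.1 and 6.1. Rescale $\varepsilon$, take $\delta=1/80$, and abort if the cost exceeds twenty times its expected bound.

For the lower bounds put $\tau=10\varepsilon\le1/4$. They hold even when $\rho$ is known.

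### E.1 Interactive learners

**Lemma E.1.** *Let $\rho$ be uniform on $S$ prompts, and let $\mathcal Y_0$ be a set of $A\ge2$ responses. Let $r_v(x,y)=\tau\mathbf 1\{y=v_x\}$, with $v$ uniform on $\mathcal Y_0^S$. If a learner makes at most $n=SA/(64\tau^2)$ comparisons involving $\mathcal Y_0$ in expectation, then $\mathbb EJ(\hat\pi)\le3\tau/4$.*

*Proof.* Let $n_x$ count these comparisons at $x$, and put $b=8n/S$. By Markov's inequality, the average of $\Pr(n_x>b)$ over $x$ is at most $1/8$.

Fix $x$ and the other coordinates of $v$. Halt the learner without output just before $n_x$ would exceed $b$. Let $P_v$ be the law of the transcript together with $\hat y\sim\hat\pi(\cdot|x)$. Let $P_0$ be this law when all rewards at $x$ are zero. It does not depend on $v_x$.

Each comparison at $x$ involving $v_x$ contributes at most $\log\cosh(\tau/2)\le\tau^2/8$ to $\mathrm{KL}(P_0\|P_v)$, and other comparisons contribute nothing. Averaged over $v_x$, the divergence is at most $\tau^2b/(4A)=1/32$. By Pinsker's and Jensen's inequalities, the average of $P_v(\hat y=v_x)$ is at most $1/A+1/8\le5/8$. Adding the halting probability and averaging over $x$ gives $3/4$. ∎

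If the policies $x\mapsto v_x$ are comparators, success requires $\mathbb EJ(\hat\pi)\ge0.81\tau$. It then takes $\Omega(SA/\varepsilon^2)$ comparisons involving $\mathcal Y_0$. We apply this three times.

**The term $ND$.** Let all references be uniform on $A=\lfloor N\rfloor$ responses, and take $S=\lfloor D/\log N\rfloor$. Every policy is a comparator for both pools.

**The term $M\min\{K,D\}$ for RKL.** Take $\mathcal Y=[A]$ with $A=\lfloor M/2\rfloor$, and $S=\min\{\lfloor K/2\rfloor,\lfloor D/\log M\rfloor\}$. At prompt $x\in[S]$ let
$$\pi_{2x-1}(y|x)\propto e^{-\lambda y^2},\qquad\pi_{2x}(y|x)\propto e^{-\lambda(y-A)^2},$$
and let the other references be uniform. Then $\bar\pi\ge1/(2A)\ge1/M$.

Given $v$, choose $\alpha_{2x-1}=(1-v_x/A)/S$ and $\alpha_{2x}=v_x/(AS)$ for each $x$. Then $\pi^{\rm R}_\alpha(y|x)\propto e^{-\lambda(y-v_x)^2/S}$. For large $\lambda$ this has mass at least $1/2$ at $v_x$, so $x\mapsto v_x$ lies in $\Pi_{\rm R}$.

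**The term $KN$ for FKL.** Let $A$ be the largest power of two not exceeding $N/2$. Split $\mathcal Y$ into $K$ blocks of size $A$. Let $\pi_i$ be the equal mixture of the uniform laws on block $i$ and on $\mathcal Y$. With one prompt, every point mass lies in $\Pi_{\rm F}$. Apply the lemma with $\mathcal Y_0=\mathcal Y$.

In each case $\log|\mathcal R|\le D$. This proves the interactive lower bounds.

### E.2 Offline learners

Keep $A$ as in the last construction, and split $\mathcal Y$ into $H$ blocks of size $A$. The references will not depend on the prompt.

- For FKL, take $H=K$ and the references just described.
- For RKL, take $H=\lfloor M/N\rfloor$. On block $b$, let $\pi_1\propto e^{-\lambda b^2}$ and $\pi_2\propto e^{-\lambda(b-H)^2}$, with $\lambda$ large. Let the other references be uniform.

In both cases $HA=\Omega(M)$ and $\bar\pi\ge1/M$. For every block, some pool gives each response in it probability at least $1/(2A)\ge1/N$. So every policy supported on one block is a comparator.

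Let $\mathcal R$ be the union over blocks of the classes in Lemma E.1, with $S=\lfloor D/(2\log N)\rfloor$. Then $\log|\mathcal R|\le D$. An offline learner's $n$ comparisons do not depend on the reward, so some block is involved in at most $2n/H$ of them in expectation. Lemma E.1 for that block gives
$$n=\Omega(HAS/\varepsilon^2)=\tilde\Omega(MD/\varepsilon^2).$$

### E.3 Online learners

Use the blocks and references of Section E.2. We may assume that the number $n$ of rounds is at most $n_0=MD/\varepsilon^2$. Let $Q$ be the least power of two with $Q\ge100(n_0+1)^2$, and let $k$ be the largest even integer not exceeding $D/(2\log Q)$. If $k<8$, then $D=O(\log Q)$ and the bound $\Omega(M/\varepsilon^2)$ from Section E.1 suffices. Assume $k\ge8$.

**The instance.** Let $\rho$ be uniform on the field $\mathbb F_Q$. Take a uniformly random polynomial of degree below $k$, and let $v(x)$ consist of the first $\log_2A$ bits of its value at $x$. The values $v(x)$ are uniform and $k$-wise independent.

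Index the responses in block $b$ as $(b,a)$, where $a$ is a string of $\log_2A$ bits. Let $a'$ denote $a$ with its last bit flipped. Define
$$r_{b,v}(x,y)=\tfrac12+\tau\mathbf 1\{y=(b,v(x))\}-\tau\mathbf 1\{y=(b,v(x)')\}.$$
Then $\log|\mathcal R|\le\log H+k\log Q\le D$. Choose $b$ uniformly. Draw a test prompt $x_0\sim\rho$ and a response $\hat y\sim\hat\pi(\cdot|x_0)$. A successful learner has
$$\Pr\big(\hat y\ne(b,v(x_0))\big)\le0.19.\tag{8}$$

**The likelihood.** With probability at least $0.99$, the prompts $x_0,\dots,x_n$ are distinct. Condition on such prompts and on all internal randomness, including that used to draw $\hat y$. The answers $z\in\{\pm1\}^n$ then determine the comparisons and $\hat y$. Under $r_{b,v}$, the sequence $z$ has probability $2^{-n}e^Z$, where
$$Z=\sum_{t=1}^n\log(1+z_t\xi_t),\qquad\xi_t=\tanh\frac{r_{b,v}(x_t,y_t)-r_{b,v}(x_t,y_t')}2 .$$
For fixed $z$ and $b$, the variable $\xi_t$ has three properties.

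- It depends on $v$ only through $v(x_t)$, and $|\xi_t|\le\tau$.
- It vanishes unless comparison $t$ involves block $b$ and $v(x_t)$ takes one of at most four values.
- It changes sign when $v(x_t)$ is replaced by $v(x_t)'$.

Let $\tilde v$ be a fully random function. The first and third properties give $\mathbb E_{\tilde v}e^Z=1$.

**Passing to full independence.** Let $\phi(Z)=\sum_{j<k}Z^j/j!$. Since $k$ is even, Taylor's theorem gives
$$0\le e^Z-\phi(Z)\le\frac{|Z|^ke^{|Z|}}{k!}\le2^{-k}e^{3|Z|}.$$
Let $\chi=\mathbf 1\{\hat y\ne(b,v(x_0))\}$. For fixed $z$ and $b$, the product $\chi\phi(Z)$ is a sum of terms, each depending on at most $k$ values of $v$. Its expectation is therefore unchanged when $v$ is replaced by $\tilde v$. Under $\tilde v$, the indicator $\chi$ is independent of $Z$ and has mean at least $1/2$. Hence
$$\mathbb E_v[\chi e^Z]\ge\mathbb E_v[\chi\phi(Z)]=\mathbb E_{\tilde v}[\chi\phi(Z)]\ge\tfrac12-2^{-k}\,\mathbb E_{\tilde v}e^{3|Z|}.\tag{9}$$

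**Bounding the remainder.** Let $\mathcal E_b$ be the set of $z$ for which at most $n'=20n/H$ comparisons involve block $b$. Each comparison involves at most two blocks. So every $z$ lies in $\mathcal E_b$ for at least a fraction $0.9$ of the blocks.

Now let $z$ be uniform and independent of $\tilde v$. Given the past, $z_t$ and $\tilde v(x_t)$ are fresh. So the conditional mean of $(1+z_t\xi_t)^{\pm3}$ is at most $1+c\tau^2/A$ if comparison $t$ involves block $b$, and it equals $1$ otherwise. On $\mathcal E_b$, the sum $Z$ agrees with the sum stopped after $\lfloor n'\rfloor$ such comparisons. Therefore
$$\mathbb E_{z,\tilde v}\big[\mathbf 1_{\mathcal E_b}\,e^{3|Z|}\big]\le2\exp(cn'\tau^2/A).$$

If $n\le c'HAk/\tau^2$ for a small enough universal constant $c'$, the right side is at most $2^{1+k/2}$. Multiply (9) by $\mathbf 1_{\mathcal E_b}$ and average over $z$, $b$ and the conditioning. This gives
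$$\Pr\big(\hat y\ne(b,v(x_0))\big)\ge0.99\,\big(0.45-2^{1-k/2}\big)>0.3,$$
which contradicts (8). Hence $n=\Omega(HAk/\varepsilon^2)=\tilde\Omega(MD/\varepsilon^2)$. ∎
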